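# Existence and location of robust farthest Voronoi cells in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how large the errors in the sites can be before a robust farthest Voronoi cell becomes empty, and how far from its generator the cell can lie. The errors range over balls of the norm, with radii proportional to given weights, and may also affect the generator. We compute the exact radius of robust feasibility in every normed space, for bounded sets of sites and weights bounded away from zero. In Hilbert spaces we allow arbitrary weights, provided that the nominal cell is nonempty. We then show that every norm on $\mathbb{R}^n$ can be approximated by a smooth norm with the following property. If the sites lie within distance one of the generator and the common error bound is at least $\theta$ below its critical value, the robust cell is at distance $O(\theta^{-1}\min\{\sqrt n,\theta^{-1}\}\log^2(2/\theta))$ from the generator. The constant depends only on the accuracy of the approximation. For $n\ge2$, this worst-case order is optimal up to logarithmic factors in $1/\theta$.

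**Key words** Linear inequality systems – Farthest Voronoi cells – Radius of robust feasibility – Normed spaces.

**Mathematics Subject Classification (2020)** 15A39, 52A21, 68U05, 90C34

## 1 Introduction

Given a set of sites $T$ and a generator $s\in T$, the farthest Voronoi cell of $s$ is formed by the points for which no site is farther away than $s$. For the Euclidean distance it is the solution set of a linear semi-infinite system (LSIS in brief). Goberna, Martínez-Legaz and Todorov [9] characterized the nonempty cells of arbitrary sets of sites by means of boundedly exposed points.

Goberna, Ridolfi and Vera de Serio [10] considered a fixed generator and finitely many other sites of Euclidean norm at most $\mu$, each of them moving in a ball of radius $r_i\le1$. Using the radius of robust feasibility of linear systems [8], they proved in [10, Proposition 9] that the robust cell is nonempty when

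$$\max_i r_i<\frac{d(0,\mathcal E)}{\sqrt{4\mu^2+4\mu+5}},\tag{1}$$

where $\mathcal E$ is the epigraphical set of the nominal system. They asked for a tight bound. Ridolfi and Vera de Serio [16] later introduced a radius adapted to farthest cells under Euclidean ball uncertainty and expressed it in terms of the data. We therefore claim no novelty for the Euclidean radius with a common error bound. We have not been able to consult the full text of [16], so some further overlap with Subsection 3.2 is possible.

For other norms the cells need not be convex, and the closest antecedents concern the separation of points from sets by balls. Phelps [15] and Giles, Gregory and Sims [7] related Mazur's intersection property to the extremal structure and the slices of the dual ball. Whitfield and Zizler [19] introduced a uniform version of this property, in which the size of the separating ball is controlled. Dual characterizations and moduli for it can be found in [4] and [11].

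Our first aim is to replace (1) by the exact threshold for an arbitrary norm. Let $P=T\setminus\{s\}$ be a bounded subset of $\mathbb{R}^n$ and let $B^*$ be the dual unit ball. For a fixed generator and a common error bound, the threshold is

$$\max\Big\{0,\ \sup_{f\in\operatorname{ext}B^*}\ \inf_{t\in P}f(t-s)\Big\}.\tag{2}$$

Theorem 4 also covers infinite dimensions, an uncertain generator and unequal weights bounded away from zero. Its proof is a quantitative, weighted form of the slice arguments of [7] and [15]. Theorem 5 removes the restriction on the weights for nonempty cells in Hilbert spaces. The number (2) equals $d(s,\operatorname{conv}P)$ for smooth norms. In general it can be smaller, and for the $\ell_1$ norm it is NP-hard to compute.

Our second aim, which takes most of the work, is to locate the robust cell. A slight smoothing of the norm restores the threshold $d(s,\operatorname{conv}P)$, but the cell may then be very remote. Suppose that the sites are within distance $\mu$ of $s$ and that their errors do not exceed $d(s,\operatorname{conv}P)-\theta\mu$, with $0<\theta\le1$. For the Euclidean norm, the cell comes within distance $\mu/(2\theta)$ of $s$. For a general norm, smoothing by an ellipsoid gives a bound of order $n\mu/\theta$. Theorem 6 shows that, for $0<\eta\le1$, every norm on $\mathbb{R}^n$ is within a factor $1+\eta$ of a single smooth norm for which the distance is at most

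$$\frac{C\mu}{\eta\,\theta}\min\Big\{\sqrt n,\frac1\theta\Big\}\log^2\frac2\theta$$

for all such sets of sites and all $\theta$. Here $C$ is an absolute constant, so the distance is bounded independently of the dimension. Theorem 7 shows that, for $n\ge2$, only the logarithmic factor can be improved in the worst-case dependence on $n$ and $\theta$. We know of no published estimates of this sharpness.

Section 2 collects the notation and the tools. Section 3 deals with the existence of robust cells, and Section 4 with their location. Section 5 contains the conclusions.

## 2 Preliminaries on linear systems and convex bodies

Throughout, $X\ne\{0\}$ is a real normed space with closed unit ball $B$, and $X^*$ is its dual, with closed unit ball $B^*$. Both norms are written $\|\cdot\|$. We denote by $\operatorname{conv}$, $\operatorname{ext}$ and $d$ the convex hull, the set of extreme points and the distance. A *slice* of $B^*$ is a set

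$$S(u,\delta)=\{f\in B^*:f(u)>1-\delta\},\qquad u\in X,\ \|u\|=1,\ \delta>0.$$

The cone of finitely supported functions $\lambda:P\to\mathbb{R}_+$ is $\mathbb{R}_+^{(P)}$. We shall use the elementary inequality

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|},\qquad a,b\ne0.\tag{3}$$

**Lemma 1 (Bounded solutions of linear systems)** *Let $X$ be a Hilbert space and $R>0$. The system $\{\langle a_t,x\rangle\ge b_t,\ t\in P\}$ has a solution in $RB$ if and only if $\sum\lambda_tb_t\le R\|\sum\lambda_ta_t\|$ for all $\lambda\in\mathbb{R}_+^{(P)}$.*

*Proof.* Necessity follows from the Cauchy–Schwarz inequality. For sufficiency, the weak compactness of $RB$ allows us to assume that $P$ is finite. If there is no solution, the compact convex set $\{(\langle a_t,x\rangle)_{t\in P}:x\in RB\}$ can be strictly separated from $b+\mathbb{R}_+^P$. The separating vector is nonnegative and violates the condition. □

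When $\dim X=n<\infty$, we identify $X$ and $X^*$ with $\mathbb{R}^n$ through dual bases. We write $\operatorname{vol}$ for the Lebesgue measure and $M^\circ=\{x:h(x)\le1\ \forall h\in M\}$ for the polar of $M$. By John's theorem [17], there is a centered ellipsoid $E$ such that

$$E\subset B\subset\sqrt n\,E.\tag{4}$$

The next three known results are needed only in Subsection 4.1.

**Theorem 1 (Kantorovich duality)** [18, Theorem 5.10] *Let $\dim X<\infty$. There exist a probability measure $\pi$ on $B^*\times B$ with uniform marginals and a continuous convex function $\Psi:B\to\mathbb{R}$ such that, setting $\Phi(h)=\max_{x\in B}\{h(x)-\Psi(x)\}$ for $h\in X^*$, the nonnegative function*

$$D(h,x)=\Phi(h)+\Psi(x)-h(x)$$

*vanishes $\pi$-almost everywhere.*

Observe that $\Phi$ is convex and $1$-Lipschitz on $X^*$.

**Theorem 2 (Volume products)** (Blaschke–Santaló [17] combined with Bourgain–Milman [5]) *There is an absolute constant $C_0\ge1$ such that, if $\dim X=n$, every convex body $M\subset\mathbb{R}^n$ has an interior point $z$ with*

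$$\operatorname{vol}M\cdot\operatorname{vol}(M-z)^\circ\le C_0^n\operatorname{vol}B\cdot\operatorname{vol}B^*.$$

**Theorem 3 (Lovász local lemma)** *Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that, for each event $A$, the probabilities of the events sharing a variable with $A$, including $A$, add up to at most $1/4$. Then, with positive probability, none of the events occurs.*

This is [1, Lemma 5.1.1] with the weights $2\Pr(A)$. Finally, for $2\le p<\infty$ and $v,e\in\mathbb{R}^n$ one has (see [3])

$$\|v+e\|_p^2+\|v-e\|_p^2\le2\|v\|_p^2+2(p-1)\|e\|_p^2.\tag{5}$$

## 3 Existence of robust farthest Voronoi cells

Let $s\in T\subset X$, with $P=T\setminus\{s\}\neq\emptyset$, and let $w:T\to\mathbb{R}_+$ be a weight function. The *robust farthest Voronoi cell* at level $\alpha\ge0$ is

$$F^\alpha=\{x\in X:\|x-s'\|\ge\|x-t'\|\ \ \forall s'\in s+\alpha w_sB,\ \forall t'\in t+\alpha w_tB,\ \forall t\in P\}.$$

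Thus $F^0$ is the nominal cell, and $w_t=0$ means that $t$ is deterministic. We discard the trivial case in which $P$ consists of one deterministic site, which then belongs to every $F^\alpha$.

The *radius of robust feasibility* is

$$\rho=\sup\{\alpha\ge0:F^\alpha\ne\emptyset\},\qquad\sup\emptyset:=0.$$

The cells shrink as $\alpha$ grows, so $F^\alpha$ is nonempty for $\alpha<\rho$ and empty for $\alpha>\rho$. We put $\omega_t=w_s+w_t$ for $t\in P$. We speak of *standard weights* when $w_s=0$ and $w_t=1$ for all $t\in P$.

The following description is the counterpart of a known one for nearest cells of uncertain discs [6]. The coradiance argument is that of [10, Remark 1].

**Lemma 2 (Representation of robust cells)** *One has*

$$F^\alpha=\{x\in X:\|x-s\|-\|x-t\|\ge\alpha\omega_t,\ t\in P\}.\tag{6}$$

*Moreover, $s\notin F^\alpha$, and $s+\tau(x-s)\in F^\alpha$ whenever $x\in F^\alpha$ and $\tau\ge1$.*

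*Proof.* By definition, $x\in F^\alpha$ if and only if

$$\max\{\|x-s\|-\alpha w_s,0\}\ge\|x-t\|+\alpha w_t\quad\text{for all }t\in P.$$

If this holds with $\|x-s\|<\alpha w_s$, then $x=t$ and $w_t=0$ for all $t\in P$, which is the discarded case. This proves (6), and hence $s\notin F^\alpha$. The last assertion follows from $\|s+\tau(x-s)-t\|\le(\tau-1)\|x-s\|+\|x-t\|$. □

### 3.1 Arbitrary norms

When all $\omega_t$ are positive, define

$$\varphi(f)=\inf_{t\in P}\frac{f(t-s)}{\omega_t},\qquad f\in X^*.$$

The inequality $\varphi(f)\ge\alpha$ says that $f$ solves the linear system $\{f(t-s)\ge\alpha\omega_t,\ t\in P\}$. The radius is determined by the levels at which a whole slice solves this system.

**Theorem 4 (Radius of robust feasibility (I))** *Let $T$ be bounded and $\inf_{t\in P}\omega_t>0$. Then the following statements hold:*

*(i) $\rho=\max\{0,\ \sup_S\inf_{f\in S}\varphi(f)\}$, where $S$ ranges over the slices of $B^*$.*

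*(ii) If $\dim X<\infty$, then $\rho=\max\{0,\ \sup_{f\in\operatorname{ext}B^*}\varphi(f)\}$.*

*Proof.* We can assume that $s=0$ and $P\subset\mu B$.

(i) Let $x\in F^\alpha$, so that $x\ne0$. For $f\in S(x/\|x\|,\delta)$ and $t\in P$, (6) gives

$$f(t)=f(x)-f(x-t)\ge(1-\delta)\|x\|-\|x-t\|\ge\alpha\omega_t-\delta\|x\|.$$

Hence $\varphi\ge\alpha-\delta\|x\|/\inf_t\omega_t$ on this slice. Letting $\delta\to0$ proves the inequality "$\le$".

Conversely, let $S=S(u,\delta)$ satisfy $\alpha:=\inf_S\varphi>0$, and put $R=2\mu/\delta$. Since $S\ne\emptyset$, we have $\alpha\omega_t\le\mu$ for all $t\in P$. If $f\in S$, then $f(Ru-t)\le R-\alpha\omega_t$. If $f\in B^*\setminus S$, then

$$f(Ru-t)\le R(1-\delta)+\mu=R-\mu\le R-\alpha\omega_t.$$

So $\|Ru-t\|\le R-\alpha\omega_t$ for all $t\in P$, that is, $Ru\in F^\alpha$.

(ii) Every slice contains an extreme point, so $\sup_S\inf_S\varphi\le\sup_{\operatorname{ext}B^*}\varphi$. Now let $f\in\operatorname{ext}B^*$ and let $U$ be a small open ball centered at $f$. The compact set $\operatorname{conv}(B^*\setminus U)$ does not contain $f$, and separating it from $f$ produces a slice contained in $U$. Since $\varphi$ is Lipschitz, with constant $\mu/\inf_t\omega_t$, the reverse inequality follows. □

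**Corollary 1 (Radius for smooth norms)** *Under the assumptions of Theorem 4,*

$$\rho\le d\Big(0,\operatorname{conv}\Big\{\frac{t-s}{\omega_t},\ t\in P\Big\}\Big),$$

*with equality if $X$ is finite dimensional and smooth.*

*Proof.* By the separation theorem, the right-hand side equals $\max_{B^*}\varphi$. If $X$ is finite dimensional and smooth, every functional of norm one is an extreme point of $B^*$. It remains to note that $\varphi$ is positively homogeneous. □

In particular, the best possible right-hand side in (1) is $d(s,\operatorname{conv}P)$. It is halved if the generator is subject to the same error bound. For nonsmooth norms the situation is different.

*Example 1* Take $s=0$ and standard weights. For the $\ell_\infty$ norm on $\mathbb{R}^2$, the extreme points of $B^*$ are $\pm e_1,\pm e_2$. Thus $P=\{(2,-1),(-1,2)\}$ has $\rho=0$, although $d(s,\operatorname{conv}P)=1/2$.

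For the $\ell_1$ norm on $\mathbb{R}^n$, we have $\operatorname{ext}B^*=\{-1,1\}^n$. Given a vector $a$ of $n-1$ positive integers, let $P=\{(2a,1),(-2a,1)\}$. Then $\varphi(f)=f_n-2|\sum_{j<n}f_ja_j|$. So $\rho=1$ if the entries of $a$ can be split into two groups with equal sums, and $\rho=0$ otherwise. Since the partition problem is NP-complete [13], computing $\rho$ is NP-hard when $n$ is part of the input, even with two uncertain sites.

### 3.2 Hilbert norms

Here the cells admit a dual description which allows for deterministic sites and for sites accumulating at the generator.

**Proposition 1 (Dual characterization of nearby cells)** *Let $X$ be a Hilbert space, $R>0$, and $\alpha\omega_t<\|t-s\|$ for all $t\in P$. Then $F^\alpha$ meets $s+RB$ if and only if, for all $\lambda\in\mathbb{R}_+^{(P)}$,*

$$\sum\lambda_t\big(\|t-s\|^2-\alpha^2\omega_t^2\big)\le2R\Big(\Big\|\sum\lambda_t(t-s)\Big\|-\alpha\sum\lambda_t\omega_t\Big).\tag{7}$$

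*Proof.* Let $s=0$ and $r_t=\alpha\omega_t$. By Lemma 2, $F^\alpha$ meets $RB$ if and only if it contains a point of norm $R$. For $\|x\|=R$, the inequality $\|x-t\|\le R-r_t$ is equivalent to $R\ge r_t$ together with

$$2\langle t,x\rangle\ge\|t\|^2-r_t^2+2Rr_t.\tag{8}$$

Now (8) implies $2R(\|t\|-r_t)\ge\|t\|^2-r_t^2$, whence $2R\ge\|t\|+r_t\ge2r_t$. So the condition $R\ge r_t$ is redundant. The right-hand sides in (8) are positive, so any solution of this system in $RB$ can be rescaled to a solution of norm $R$. Lemma 1 completes the proof. □

**Theorem 5 (Radius of robust feasibility (II))** *Let $X$ be a Hilbert space, $F^0\ne\emptyset$, and $w\not\equiv0$. Then*

$$\rho=\inf\Big\{\Big\|\sum\lambda_t(t-s)\Big\|:\lambda\in\mathbb{R}_+^{(P)},\ \sum\lambda_t\omega_t=1\Big\},$$

*and*

$$d(s,F^\alpha)\le\frac{\rho}{\rho-\alpha}\,d(s,F^0)\qquad\text{for }0\le\alpha<\rho.$$

*Proof.* Let $s=0$ and call the infimum $\sigma$. If $x\in F^\alpha$ and $u=x/\|x\|$, then $\langle u,t\rangle\ge\|x\|-\|x-t\|\ge\alpha\omega_t$ for all $t\in P$. Hence $\alpha\le\sigma$, and so $\rho\le\sigma$.

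Let $0\le\alpha<\sigma$ and $R_0>d(0,F^0)$. For every $\lambda\in\mathbb{R}_+^{(P)}$ we have $\|\sum\lambda_tt\|\ge\sigma\sum\lambda_t\omega_t$. In particular, $\alpha\omega_t<\|t\|$ for all $t\in P$. Proposition 1 at level $0$ gives

$$\sum\lambda_t\|t\|^2\le2R_0\Big\|\sum\lambda_tt\Big\|\le\frac{2R_0\sigma}{\sigma-\alpha}\Big(\Big\|\sum\lambda_tt\Big\|-\alpha\sum\lambda_t\omega_t\Big).$$

Thus (7) holds with $R=R_0\sigma/(\sigma-\alpha)$, and both assertions follow. □

*Example 2* In the Euclidean plane, let $T=\{(\tau,\tau^2):|\tau|\le1\}$ and $s=0$, and give the site $(\tau,\tau^2)$ the weight $\tau^2$. Then $(0,1)\in F^0$, and Theorem 5 yields $\rho=1$, although $d(s,\operatorname{conv}P)=0$.

## 4 Location of robust farthest Voronoi cells

In this section the weights are standard. By (6), the upper bounds below also apply to unequal errors and to an uncertain generator, with $\alpha\sup_t\omega_t$ in place of $\alpha$.

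Let $N$ be a norm on $X$, with unit ball $B_N$ and distance $d_N$. For $0<\theta\le1$, the *location modulus* $\Lambda_N(\theta)\in[0,+\infty]$ is the infimum of the numbers $L>0$ such that, for all $T$, $s$, $\mu$ and $\alpha$,

$$T\subset s+\mu B_N,\quad0\le\alpha\le d_N(s,\operatorname{conv}P)-\theta\mu\quad\Longrightarrow\quad F^\alpha\cap(s+L\mu B_N)\ne\emptyset.$$

Here the cells are defined with respect to $N$. The function $\Lambda_N$ is nonincreasing, and it quantifies the ball separation property of [19].

**Proposition 2 (Location for Hilbert norms)** *If $N$ is a Hilbert norm and $\dim X\ge2$, then $\Lambda_N(\theta)=1/(2\theta)$.*

*Proof.* For $\sum\lambda_t=1$, the left-hand side of (7) is at most $\mu^2$ and the right-hand side is at least $2R\theta\mu$. So $R=\mu/(2\theta)$ is admissible. For $s=0$, $\alpha=0$ and the sites $(\theta,\pm\sqrt{1-\theta^2})$, condition (7) with equal multipliers forces $R\ge1/(2\theta)$. □

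### 4.1 Upper bounds near an arbitrary norm

Let $\dim X=n<\infty$. We shall add to $B$ small convex sets having large, almost flat faces in a dense set of directions.

For $\varepsilon,\kappa\in(0,1]$, a compact convex set $Q\subset B$ is called *$(\varepsilon,\kappa)$-flat* if the following holds. For each $f\in X^*$ of norm one, there are $g\in X^*$ of norm one and a maximizer $v$ of $g$ on $Q$ such that

$$\|g-f\|\le\varepsilon\qquad\text{and}\qquad v+(\kappa B\cap\ker g)\subset Q+\varepsilon\kappa B.$$

**Lemma 3 (Norms with a flat summand)** *Let $N$ be a norm with $B\subset B_N\subset2B$. Suppose that $B_N=A+\beta Q$, where $A$ is compact, $0<\beta\le1$, and $Q$ is $(\varepsilon,\kappa)$-flat with $\varepsilon\le1/10$. Then $\Lambda_N(10\varepsilon)\le5/(\beta\kappa)$.*

*Proof.* The dual norm $q$ of $N$ satisfies $\|\cdot\|\le q\le2\|\cdot\|$. Let $s=0$, $P\subset\mu B_N$, $d_0=d_N(0,\operatorname{conv}P)$ and $0\le\alpha\le d_0-10\varepsilon\mu$. By separation, there is $f$ with $\|f\|=1$ and $f(t)\ge d_0\,q(f)$ for all $t\in P$.

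Take $g$ and $v$ as in the definition of flatness, let $u_0$ maximize $g$ on $A$, and put $u=u_0+\beta v$. Then $g(u)=q(g)$ and $N(u)=1$. We show that $Ru\in F^\alpha$ for $R=5\mu/(\beta\kappa)$.

Given $t\in P$, write $t=au+z$ with $a=g(t)/q(g)$ and $z\in\ker g$. Then $|a|\le\mu$ and $\|z\|\le2N(z)\le4\mu$. By (3), applied to $q$, we have $q\big(g/q(g)-f/q(f)\big)\le4\varepsilon$, so that $a\ge d_0-4\varepsilon\mu$.

Since $4\mu\le\beta\kappa(R-a)\le6\mu$, the vector $z'=-z/(\beta(R-a))$ belongs to $\kappa B\cap\ker g$. Therefore

$$\frac{Ru-t}{R-a}=u_0+\beta(v+z')\in B_N+\beta\varepsilon\kappa B\subset(1+\beta\varepsilon\kappa)B_N.$$

It follows that $N(Ru-t)\le R-a+6\varepsilon\mu\le R-\alpha$, as required. □

*Example 3* The ellipsoid $E$ in (4) is $(\varepsilon,\varepsilon/n)$-flat for every $\varepsilon\in(0,1]$. Indeed, take $g=f$ and $\kappa=\varepsilon/n$. The maximizer $v$ is orthogonal to $\ker f$ in the Euclidean structure of $E$. So, for $z\in\kappa B\cap\ker f$,

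$$v+z\in(1+n\kappa^2/2)E\subset E+\varepsilon\kappa B.$$

For $0<\eta\le1$, the norm with unit ball $B+\eta E$ thus satisfies $\Lambda_N(\theta)\le50n/(\eta\theta)$.

To do better, we construct a linear system with a dense set of normals, in which every inequality defines a large facet. The starting point is a volume estimate in the spirit of those for sections of solutions of the Monge–Ampère equation [12]. Volume products have been used for related purposes in polytope approximation, for instance in [14].

**Lemma 4 (Volume of sections)** *Let $D$ be as in Theorem 1 and $c>0$. For all $x_0\in B$ and $h_0\in B^*$, both ratios*

$$\frac{\operatorname{vol}\{h\in B^*:D(h,x_0)\le c\}}{\operatorname{vol}B^*},\qquad\frac{\operatorname{vol}\{x\in B:D(h_0,x)\le c\}}{\operatorname{vol}B}$$

*are at most $(4C_0c)^{n/2}$.*

*Proof.* The set $M=\{h\in B^*:D(h,x_0)\le c\}$ is compact and convex, and we can assume that it has positive volume. Take $z$ as in Theorem 2.

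Suppose that $h\in\frac12(M+z)$ and $D(h,x)=0$. For $h'\in M$, the point $h''=h+\frac12(h'-z)$ belongs to $M$, and $\Phi(h'')\ge\Phi(h)+(h''-h)(x)$. Hence

$$\tfrac12(h'-z)(x-x_0)\le D(h'',x_0)-D(h,x_0)\le c.$$

This means that $x\in x_0+2c(M-z)^\circ$. Since $D=0$ almost everywhere for $\pi$, whose marginals are uniform,

$$2^{-n}\frac{\operatorname{vol}M}{\operatorname{vol}B^*}\le(2c)^n\frac{\operatorname{vol}(M-z)^\circ}{\operatorname{vol}B}.$$

Multiplying by $\operatorname{vol}M/\operatorname{vol}B^*$ and applying Theorem 2 gives the first bound. The second one is proved by exchanging the roles of $(\Phi,B^*)$ and $(\Psi,B)$. □

**Lemma 5 (Dense families of separated functionals)** *There is an absolute constant $\gamma_0\in(0,1)$ with the following property. Let $k$ be an integer with $4\le k\le n$, and put*

$$\varepsilon=2^{-k},\qquad\delta=\frac{\gamma_0}{4}\max\Big\{\varepsilon^2,\frac{\varepsilon}{\sqrt n}\Big\}.$$

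*Then there are finitely many pairs $(g_i,y_i)\in B^*\times4B$ such that:*

*(i) $g_i(y_i)\ge1/2$ for all $i$.*

*(ii) $(g_i-g_j)(y_i)\ge\delta\|g_i-g_j\|$ for all $i,j$.*

*(iii) Every $f\in X^*$ of norm one is within distance $2\varepsilon$ of some $g_i/\|g_i\|$.*

*Proof.* Put $\gamma_0=(1024\sqrt{C_0})^{-4}$ and $c=\gamma_0\varepsilon^2$. By (4), there is a Euclidean norm $|\cdot|$ on $X^*$ with $\|h\|/\sqrt n\le|h|\le\|h\|$. With the notation of Theorem 1, define

$$\Theta(h)=\Phi(h)-\Phi(0)+2\|h\|+\tfrac12|h|^2.$$

This convex function vanishes at $0$, satisfies $\Theta(h)\ge\|h\|$, increases strictly along rays from $0$, and is $4$-Lipschitz on $B^*$. The functionals will be chosen at random in the shell

$$\Sigma=\{h:\tfrac12\le\Theta(h)\le\tfrac12+\tfrac c2\}\subset B^*.$$

*Step 1: disjoint pieces of the shell.* Let $\{f_i\}$ be a maximal subset of the unit sphere of $X^*$ with mutual distances at least $\varepsilon$. The cones

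$$K_i=\{h\ne0:\|h/\|h\|-f_i\|<\varepsilon/2\}$$

are pairwise disjoint. By (3), $K_i\cap B^*$ contains the open ball with center $f_i/2$ and radius $\varepsilon/8$.

For $\|h\|=1$, the set $\{\tau>0:\tau h\in\Sigma\}$ is an interval $[\tau_1,\tau_2]$ with $\tau_1\ge1/8$ and $\tau_2-\tau_1\ge c/8$. So $\tau_2^n-\tau_1^n\ge c\,8^{-n}$. Integration in polar coordinates shows that $W_i=K_i\cap\Sigma$ satisfies

$$\pi(W_i\times B)=\frac{\operatorname{vol}W_i}{\operatorname{vol}B^*}\ge\nu:=c\,(\varepsilon/64)^n.$$

*Step 2: random choice.* Let $\pi_i$ be the measure $\pi$ conditioned on $W_i\times B$. The sets $W_i$ are disjoint, so $\sum_i\pi_i\le\pi/\nu$. Choose independent pairs $(g_i,x_i)$ with laws $\pi_i$. For $i\ne j$, let $A_{ij}$ be the event $D(g_j,x_i)\le c$.

Conditioning on the $i$-th pair and using the two bounds of Lemma 4, we see that each of the sums $\sum_{j\ne i}\Pr(A_{ij})$ and $\sum_{j\ne i}\Pr(A_{ji})$ is at most

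$$\frac{(4C_0c)^{n/2}}{\nu}=\big(128\sqrt{C_0}\big)^n\gamma_0^{n/2-1}4^k\le\big(512\sqrt{C_0}\,\gamma_0^{1/4}\big)^n=2^{-n}\le\frac1{16}.$$

Here we have used $k\le n$ and $n\ge4$. The events sharing a pair with $A_{ij}$ are covered by four such sums, so Theorem 3 applies. We can therefore fix pairs with

$$g_i\in W_i,\qquad D(g_i,x_i)=0,\qquad D(g_j,x_i)>c\quad(j\ne i).$$

Statement (iii) follows from $g_i\in K_i$ and the maximality of $\{f_i\}$.

*Step 3: separation.* Take $u_i\in B$ with $g_i(u_i)=\|g_i\|$. Let $z_i\in X$ represent the functional $h\mapsto\langle g_i,h\rangle$, where the scalar product is that of $|\cdot|$. Then $\|z_i\|\le1$, so $y_i=x_i+2u_i+z_i$ belongs to $4B$. For all $h\in X^*$,

$$\begin{aligned}
\Phi(h)&=\Phi(g_i)+(h-g_i)(x_i)+D(h,x_i),\\
2\|h\|&\ge2\|g_i\|+(h-g_i)(2u_i),\\
\tfrac12|h|^2&=\tfrac12|g_i|^2+(h-g_i)(z_i)+\tfrac12|h-g_i|^2.
\end{aligned}$$

Adding these relations, we obtain

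$$(g_i-h)(y_i)\ge\Theta(g_i)-\Theta(h)+D(h,x_i)+\frac{\|h-g_i\|^2}{2n}.$$

The choice $h=0$ gives (i). For $h=g_j$ with $j\ne i$, both $g_i$ and $g_j$ lie in $\Sigma$, and so

$$(g_i-g_j)(y_i)\ge\frac c2+\frac{\|g_i-g_j\|^2}{2n}\ge\max\Big\{\frac c4,\sqrt{\frac cn}\Big\}\|g_i-g_j\|.$$

The last step uses $\|g_i-g_j\|\le2$ and the inequality between the arithmetic and geometric means. This proves (ii). □

**Proposition 3 (Existence of flat sets)** *There is an absolute constant $\gamma>0$ such that, for every integer $k\ge4$, there exists a $(2^{1-k},\kappa_k)$-flat set $Q_k$ with*

$$\kappa_k\ge\frac{\gamma\,2^{-k}}{\sqrt{k\min\{n,4^k\}}}.$$

*For $k>n$, the set $Q_k$ can be taken to be an ellipsoid.*

*Proof.* If $k>n$, then $n\le\sqrt{kn}$ and Example 3 applies. If $k\le n$, take $\delta$ and the pairs from Lemma 5, and define

$$Q_k=\{x\in B:g_j(x)\le1/9\text{ for all }j\},\qquad v_i=\frac{y_i}{9g_i(y_i)},\qquad\kappa_k=\frac\delta{36}.$$

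Since $1/2\le g_i(y_i)\le4$, we have $\|v_i\|\le8/9$. For $z\in\kappa_kB\cap\ker g_i$, it follows that $v_i+z\in B$ and, for all $j$,

$$\tfrac19-g_j(v_i+z)=(g_i-g_j)(v_i+z)\ge\Big(\frac\delta{36}-\|z\|\Big)\|g_i-g_j\|\ge0.$$

Thus $v_i+(\kappa_kB\cap\ker g_i)\subset Q_k$, and $v_i$ maximizes $g_i$ on $Q_k$. By Lemma 5(iii), $Q_k$ is $(2^{1-k},\kappa_k)$-flat. The stated bound holds with $\gamma=\gamma_0/144$. □

We now combine all the scales by summation, a device that goes back to Asplund's averaging of norms [2].

**Theorem 6 (Location of robust cells (I))** *There is an absolute constant $C$ with the following property. For every norm $\|\cdot\|$ on $\mathbb{R}^n$ and every $\eta\in(0,1]$, there exists a smooth norm $N$ such that $N\le\|\cdot\|\le(1+\eta)N$ and*

$$\Lambda_N(\theta)\le\frac{C}{\eta\,\theta}\min\Big\{\sqrt n,\frac1\theta\Big\}\log^2\frac2\theta\qquad\text{for all }\theta\in(0,1].$$

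*Proof.* Let $\beta_k=\eta k^{-3/2}/4$, so that $\sum_{k\ge4}2\beta_k\le\eta$. With the sets of Proposition 3, define

$$B_N=B+\sum_{k\ge4}\beta_k(Q_k-Q_k).$$

This set is compact, convex and symmetric, and $B\subset B_N\subset(1+\eta)B$. It has an ellipsoid as a summand, so each of its boundary points lies on an ellipsoid contained in $B_N$. Hence $B_N$ is the unit ball of a smooth norm $N$.

Given $\theta$, let $k$ be the least integer with $20\cdot2^{-k}\le\theta$. Then $k\ge5$ and $2^k<40/\theta$. Applying Lemma 3 to the summand $\beta_kQ_k$, we get

$$\Lambda_N(\theta)\le\Lambda_N(20\cdot2^{-k})\le\frac5{\beta_k\kappa_k}\le\frac{20}{\gamma\eta}\,k^2\,2^k\min\{\sqrt n,2^k\},$$

which gives the result. □

### 4.2 Lower bounds

We finally show that the factor $\min\{\sqrt n,1/\theta\}$, which is absent from Proposition 2, cannot be avoided, apart from a logarithm. The first step is a quantitative version of the passage from separating balls to small slices (compare [4], [11] and [19]).

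**Lemma 6 (Growth of the dual norm)** *Let $N$ be a norm on $\mathbb{R}^n$ with dual norm $q$, and let $0<\theta\le1/2$, $L>\Lambda_N(\theta)$ and $q(f)=1$. Then there is $u$ with $N(u)=1$ such that*

$$L\big(q(h)-h(u)\big)\ge\tfrac12\,d_q(h,\mathbb{R}_+f)-\theta q(h)\qquad\text{for all }h.\tag{9}$$

*Proof.* Take $s=0$, $\mu=1$ and $P=\{t\in B_N:f(t)\ge\theta\}$. This set is convex and $d_N(0,P)\ge\theta$, so there is $x\in F^0$ with $0<N(x)\le L$. Put $u=x/N(x)$. For $t\in P$ we have $h(x-t)\le q(h)N(x)$, whence

$$-h(t)\le N(x)\big(q(h)-h(u)\big)\le L\big(q(h)-h(u)\big).$$

The constraint $f(t)\ge\theta$ satisfies the Slater condition on $B_N$. Lagrangian duality gives

$$\max_{t\in P}\,(-h(t))=\min_{\tau\ge0}\,\{q(\tau f-h)-\tau\theta\}.$$

Since $\tau\le q(\tau f-h)+q(h)$ and $\theta\le1/2$, (9) follows. □

**Theorem 7 (Location of robust cells (II))** *There is an absolute constant $c_1>0$ with the following property. Let $n\ge2$, $0<\theta\le1/128$, $m=\min\{n,\theta^{-2}\}$, $p=\log_2(2m)$ and $p'=p/(p-1)$. Then every norm $N$ on $\mathbb{R}^n$ with $N\le\|\cdot\|_{p'}\le2N$ satisfies*

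$$\Lambda_N(\theta)\ge\frac{c_1}{\theta\log(2m)}\min\Big\{\sqrt n,\frac1\theta\Big\}.$$

*Proof.* We can assume that $\Lambda_N(\theta)$ is finite. Fix $L>\Lambda_N(\theta)$. Note that $p\ge2$ and that the dual norm $q$ of $N$ satisfies $\|\cdot\|_p\le q\le2\|\cdot\|_p$. Put

$$l=\min\{n-1,\lfloor(128\theta)^{-2}\rfloor\},\qquad a=64\theta\sqrt l.$$

Then $l\ge1$, $2^{-15}m\le l\le m$, $l^{1/p}\le2$ and $64\theta\le a\le1/2$. We shall estimate a second difference of $q$ with step $a$ in two ways.

Let $(b,v)$ maximize

$$G(b,v)=q(e_n+b+v)-8\|v\|_p^2-\frac{16}{l}\|b\|_2^2$$

over $b\in[-1,1]^l\times\{0\}^{n-l}$ and $v\in\mathbb{R}^n$. A maximizer exists because $G\to-\infty$ as $\|v\|_p\to\infty$. Note that $\|b\|_p\le2$.

Comparison with $(b,0)$ gives $8\|v\|_p^2\le q(v)$, so $\|v\|_p\le1/4$. Comparison with $(0,v)$ gives $16\|b\|_2^2/l\le q(b)\le4$, so $|b_j|\le1/2$ for some $j\le l$. The vector $h=e_n+b+v$ thus satisfies $q(h)\le7$, $h_n\ge3/4$ and $|h_j|\le3/4$. Looking at the coordinates $j$ and $n$, we find that

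$$d_q(e_j,\mathbb{R}h)\ge\inf_{\tau\in\mathbb{R}}\max\{1-\tfrac34|\tau|,\tfrac34|\tau|\}=\tfrac12.\tag{10}$$

Apply Lemma 6 to $f=h/q(h)$, and choose $g$ with $g(u)=q(g)=q(h)$. By (9), there is $\tau\ge0$ such that $q(g-\tau f)\le2\theta q(h)$. Then $|\tau-q(h)|\le2\theta q(h)$, so the vector $e=g-h$ satisfies

$$\|e\|_p\le q(e)\le4\theta q(h)\le28\theta.$$

Consider

$$\Delta=q(g+ae_j)+q(g-ae_j)-2q(g).$$

Add the inequalities (9) at $g+ae_j$ and $g-ae_j$. Since $q(g\pm ae_j)\le8$ and $d_q(\cdot,\mathbb{R}f)$ is a seminorm bounded above by $d_q(\cdot,\mathbb{R}_+f)$, we obtain from (10) that

$$L\Delta\ge d_q(ae_j,\mathbb{R}f)-16\theta\ge\frac a2-16\theta\ge\frac a4=16\theta\sqrt l.\tag{11}$$

On the other hand, convexity gives $q(h-e)\ge2q(h)-q(g)=q(h)$. As $G(b,v-e)\le G(b,v)$, it follows that $\|v-e\|_p\ge\|v\|_p$. So (5) yields

$$\|v+e\|_p^2-\|v\|_p^2\le2p\|e\|_p^2.$$

Both points $(b\pm ae_j,v+e)$ are feasible. Adding the two inequalities $G(b\pm ae_j,v+e)\le G(b,v)$, we get

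$$\Delta\le16\big(\|v+e\|_p^2-\|v\|_p^2\big)+\frac{32a^2}{l}\le32\theta^2(784p+4096)\le32\cdot2832\,p\,\theta^2.$$

Together with (11), this gives $L\ge\sqrt l/(5664\,p\,\theta)$. The result follows from $l\ge2^{-15}m$. □

## 5 Conclusions

Linear systems remain useful for farthest Voronoi cells even when the cells are not convex. For bounded sets of sites and weights bounded away from zero, the radius of robust feasibility is read from a linear system in the dual space, and the norm enters only through the slices of its dual ball. A second linear system, with randomly chosen normals, provides the norms of Theorem 6.

Theorems 6 and 7 determine how remote the robust cell must be when the norm on $\mathbb{R}^n$, $n\ge2$, may be changed by a factor of two. In the worst case, its distance to the generator has order $\mu\theta^{-1}\min\{\sqrt n,\theta^{-1}\}$, up to powers of $\log(2/\theta)$. Hence the best exponent of $1/\theta$ valid in all dimensions is two, against one for the Euclidean norm.

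Some questions are not settled here. We have not closed the logarithmic gap between the two bounds. Outside Hilbert spaces, we have treated neither weights with $\inf_t\omega_t=0$ nor the critical level $\alpha=\rho$. Finally, the proof of Theorem 6 is probabilistic, and we do not know whether a norm with the same properties can be evaluated efficiently.
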